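# On the ratio between the unstructured and Toeplitz structured partial condition numbers for the indefinite least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much smaller the structured partial condition number of an $m\times n$ Toeplitz indefinite least squares problem, $m>n$, can be than the unstructured one in a weighted Frobenius norm. Their ratio is at most a number $\Gamma$ that depends only on the solution and the signed residual. For almost every such pair, $\Gamma$ is the best bound valid for all Toeplitz matrices, linear functions and weights. It is approached by ordinary least squares problems as the perturbation of the right-hand side is suppressed. For a nonzero solution and residual, $\Gamma$ is finite exactly when two associated polynomials are coprime.

The main result is a limit law. If the solution and the residual are independent standard Gaussian vectors and $m/n$ stays bounded, then
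$$\mathbb P\big(\Gamma\le t\sqrt{2mn\log n}\big)\to e^{-1/t^2},\qquad t>0.$$
We also bound $\Gamma$ polynomially, with high probability, after a small Gaussian perturbation of an arbitrary solution and residual.

*AMS classification:* 65F20, 65F35, 15A12, 15B05, 60G70

*Keywords:* Indefinite least squares problem; Partial condition number; Structured condition number; Toeplitz matrix; Random polynomial; Smoothed analysis

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $J=\mathrm{diag}(I_p,-I_q)$ with $p+q=m$, the indefinite least squares (ILS) problem is
$$\mathrm{ILS}:\quad\min_{x\in\mathbb R^n}(b-Ax)^TJ(b-Ax).\tag{1.1}$$
We assume that $m>n\ge2$ and that $M=A^TJA$ is positive definite, so that the solution is $x=M^{-1}A^TJb$ [3, 6]. We write $r=b-Ax$ and call $w=Jr$ the signed residual. The linear least squares (LLS) problem is the case $q=0$.

Li and Wang [10] derived the partial condition number $\kappa$ of (1.1), which measures the sensitivity of a linear function $L^Tx$. They also derived its counterpart $\kappa^S$ for perturbations that preserve a linear structure. The ratio $\kappa/\kappa^S$ is the factor by which a first order error bound improves when the structure is respected. In [10, Remark 4.2] they raised the question of its size, and they examined it only numerically, using Toeplitz blocks.

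For square Toeplitz systems the question has been studied in depth. Rump [14] bounded the ratio, uniformly in the matrix, through the smallest singular value of a convolution matrix formed from $x$. Rump and Sekigawa [15] studied the worst case, which is finite for each $n$ but exponentially large. Böttcher and Grudsky [4] showed that for a random solution the ratio is $O(n^{3/2})$ with probability at least $0.99$. Diao and Wei [7] obtained a probabilistic result for underdetermined systems. In all these problems the residual is zero. The structured LLS analysis of Xu, Wei and Qiao [17] uses conditions that remove the residual term, as noted in [10].

With a nonzero residual, the derivative with respect to $A$ has two terms, and their structured parts can cancel. In this paper we determine the extent of this cancellation. We identify the supremum $\Gamma(x,w)$ of $\kappa/\kappa^S$ over all Toeplitz problems with a given generic pair $(x,w)$, all $L$ and all weights. It is the norm of the inverse of a weighted Sylvester map. For independent standard Gaussian $x$ and $w$ and bounded $m/n$, we prove that
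$$\frac{2mn\log n}{\Gamma(x,w)^2}$$
converges in distribution to a standard exponential variable. Thus the largest gain from Toeplitz structure has the exact order $n\sqrt{\log n}$ in this model. The resulting upper bound holds for every signature, every $L$ and all weights. Sharpness is proved with $q=0$, a vector $L$, and a vanishing weight on the perturbation of $b$. To our knowledge, no limit law for such a ratio was known before.

The proof builds on several earlier ideas. The link between inverse Sylvester matrices and nearly common roots is studied by Beckermann and Labahn [2]. Cauchy determinants were used for zeros of Gaussian power series by Peres and Virág [12]. A Poisson limit for exceptional roots of a Gaussian polynomial was obtained by Michelen and Sahasrabudhe [11]. Our main task is to show that a few exceptional roots determine the norm of the whole inverse, with no loss of a logarithm or a constant.

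Section 2 collects notation and tools. Section 3 identifies $\Gamma$ and gives an inversion formula. The smoothed bound is proved in Section 4 and the limit law in Section 5. Section 6 concludes the paper.

## 2 Preliminaries

As in [10], perturbations are measured by
$$\big(\|\Delta A\|_F^2/\Psi^2+\|\Delta b\|^2/\beta^2\big)^{1/2},\qquad\Psi,\beta>0,$$
where $\|\cdot\|$ is the 2-norm. For a nonzero matrix $L$ with $n$ rows, the derivative of $L^Tx$ is [3, 10]
$$(\Delta A,\Delta b)\mapsto L^TM^{-1}\big(\Delta A^Tw-A^TJ\Delta A\,x+A^TJ\Delta b\big).\tag{2.1}$$
Its operator norm is $\kappa$, and the norm of its restriction to Toeplitz $\Delta A$ is $\kappa^S$.

For a unit vector $c$, put $y=M^{-1}Lc$, $v=JAy$ and $Z=wy^T-vx^T$. The inner product of (2.1) with $c$ is $\langle\Delta A,Z\rangle_F+v^T\Delta b$. Hence, if $P$ is the orthogonal projection onto the Toeplitz matrices,
$$\kappa^2=\max_{\|c\|=1}\big(\Psi^2\|Z\|_F^2+\beta^2\|v\|^2\big),\qquad(\kappa^S)^2=\max_{\|c\|=1}\big(\Psi^2\|PZ\|_F^2+\beta^2\|v\|^2\big).\tag{2.2}$$

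Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle, with normalized arc length $d\omega$. Let $\mathcal P_k$ be the complex polynomials of degree less than $k$, with the 2-norm of the coefficients, which is the $L^2(\mathbb T)$ norm. We identify $v\in\mathbb C^m$ and $y\in\mathbb C^n$ with
$$v(z)=\sum_{i=1}^mv_iz^{i-1},\qquad y(z)=\sum_{j=1}^ny_jz^{n-j}.$$
The diagonal sums of $vy^T$ are then the coefficients of $v(z)y(z)\in\mathcal P_N$, where $N=m+n-1$. The $j$th diagonal has $d_j=\min\{j+1,n,N-j\}$ entries. Therefore
$$\|P(wy^T-vx^T)\|_F=\|wy-vx\|_d,\qquad\|h\|_d^2:=\sum_{j=0}^{N-1}\frac{|h_j|^2}{d_j}.\tag{2.3}$$
For $f\in\mathcal P_k$ we define two further elements of $\mathcal P_k$,
$$f^\#(z)=z^{k-1}f(1/z),\qquad f_\zeta(z)=\frac{f(z)-f(\zeta)}{z-\zeta}.$$
For a matrix, $\#$ reverses both the rows and the columns. Reversal preserves $\|\cdot\|$, $\|\cdot\|_d$ and $\|\cdot\|_F$.

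We use the following facts about a standard Gaussian vector $x\in\mathbb R^n$. Conditioning on the vanishing of linear functionals gives a centered Gaussian vector and increases no variance.

*Kac–Rice formula* [1, Chapter 6]. For $2k\le n$ and measurable $\Phi\ge0$,
$$\mathbb E\sum_{\boldsymbol\zeta}\Phi(\boldsymbol\zeta,x)=\int\mathsf p_x(\mathbf z)\,\mathbb E\Big[\Phi(\mathbf z,x)\prod_{i=1}^k|x'(z_i)|^2\,\Big|\,x(z_1)=\dots=x(z_k)=0\Big]\prod_id^2z_i.\tag{2.4}$$
The sum is over ordered $k$-tuples of distinct roots in the open upper half-plane, and $\mathsf p_x(\mathbf z)$ is the density of $(x(z_i))_i$ at zero. The formula also holds in the lower half-plane, and with $x^\#$ in place of $x$ at some of the points. For $k=1$ and real roots, it holds with $|x'|$, the one-dimensional density and length measure.

*Khatri–Šidák inequality* [9, 16]. If $\phi$ is a real linear functional and $E$ is a symmetric convex set, then
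$$\mathbb P(|\phi(x)|>t,\ x\in E)\le\mathbb P(|\phi(x)|>t)\,\mathbb P(x\in E).\tag{2.5}$$

*Hanson–Wright inequality* [13]. There are absolute constants $C,c>0$ such that, for every complex matrix $H$,
$$\mathbb P\big(|x^THx-\mathrm{tr}\,H|>t\|H\|_F\big)\le Ce^{-ct}.\tag{2.6}$$

## 3 The largest ratio for a given solution and residual

For $x\ne0$, let $\mathcal Z=\{wy^T-vx^T:y\in\mathbb R^n,\ v\in\mathbb R^m\}$ and define
$$\Gamma(x,w)=\sup_{0\ne Z\in\mathcal Z}\frac{\|Z\|_F}{\|PZ\|_F}\in[1,\infty].$$
This number is unchanged if $x$ and $w$ are rescaled separately, or if complex $y$ and $v$ are allowed. We call $x$ and $w$ *coprime* if $x(z)$ and $w(z)$ have no common root on the Riemann sphere. Here a vanishing leading coefficient counts as a root at infinity.

**Theorem 3.1.** *Let $x\ne0$ and $w\ne0$.*

1. *Every Toeplitz ILS problem with solution $x$ and signed residual $w$ satisfies $\kappa/\kappa^S\le\Gamma(x,w)$, for all $L\ne0$ and $\Psi,\beta>0$.*
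2. *If $w(z)$ has $m-1$ distinct roots in $\mathbb C$, then $\Gamma(x,w)$ is the supremum of these ratios. It suffices to take $J=I_m$, vectors $L$, and $\beta/\Psi\to0$.*
3. *$\Gamma(x,w)$ is finite if and only if $x$ and $w$ are coprime.*

*Proof.* The first statement follows from (2.2) and $\Gamma\ge1$.

For the second, take $Z=wy^T-vx^T\ne0$. Adding a multiple of $(x,w)$ to $(y,v)$ does not change $Z$, so assume $w^Tv=0$. For each root $\lambda$ of $w$, put
$$\alpha_\lambda=(1,\lambda,\dots,\lambda^{m-1})^T,\qquad\gamma_\lambda=(\lambda^{n-1},\dots,\lambda,1)^T.$$
The $\alpha_\lambda$ form a basis of $\{v:w^Tv=0\}$, so $v=\sum a_\lambda\alpha_\lambda$. By density we may assume that all $a_\lambda$ and all $y(\lambda)$ are nonzero. Set
$$A=\sum_\lambda\frac{a_\lambda}{y(\lambda)}\alpha_\lambda\gamma_\lambda^T.$$
This matrix is Toeplitz, and it is real by conjugate symmetry. It has rank $n$, because the $\alpha_\lambda$ are independent and the $\gamma_\lambda$ span $\mathbb C^n$. Moreover, $A^Tw=0$ and $Ay=v$.

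The LLS problem with $b=Ax+w$ thus has solution $x$ and residual $w$. For $L=A^TAy$, (2.2) gives $\kappa/\kappa^S\to\|Z\|_F/\|PZ\|_F$ as $\beta/\Psi\to0$.

For the third statement, regard the polynomials as binary forms. If $x$ and $w$ are coprime, then $wy=vx$ forces $(y,v)$ to be a multiple of $(x,w)$. By (2.3), $P$ is injective on $\mathcal Z$. If they share a linear factor $l$, choose a linear form $l_1$ not proportional to $l$. Then $y=xl_1/l$ and $v=wl_1/l$ give $Z\ne0$ and $PZ=0$. $\square$

**Example 3.2.** For $w=0$, the number $\Gamma$ is always finite, since a product of nonzero polynomials is nonzero. To see what a residual can do, take $J=I_3$ and
$$A=\begin{bmatrix}2&-7\\2&2\\2&2\end{bmatrix},\qquad b=\begin{bmatrix}2\\-4\\8\end{bmatrix},\qquad L=\begin{bmatrix}0\\1\end{bmatrix}.$$
Then
$$x=\begin{bmatrix}1\\0\end{bmatrix},\qquad w=\begin{bmatrix}0\\-6\\6\end{bmatrix},\qquad Z=\frac19\begin{bmatrix}1&0\\-1&-1\\0&1\end{bmatrix}.$$
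All diagonal sums of $Z$ vanish. So $x_2$ has zero derivative in every Toeplitz direction, although its gradient with respect to $A$ is nonzero.

**Remark 3.3.** Reversing the columns transfers the results to Hankel matrices. For the total least squares problem, the derivative in [10, Section 5] also leads to (2.2), with $w=r$ and different $y$ and $v$. Hence $\Gamma(x,r)$ bounds the ratio for that problem too.

We now invert the Sylvester map $wy^T-vx^T\mapsto wy-vx$. Assume that
$$x\text{ has }n-1\text{ simple roots, none on }\mathbb T\text{ and none shared with }w.\tag{3.1}$$
This holds for almost every $(x,w)$. Let $\mathcal R_1$ and $\mathcal R_2$ be the sets of roots in $\mathbb D$ of $x$ and $x^\#$, respectively, and let $\mathcal R$ be their disjoint union. For $\zeta\in\mathcal R_1$ and $h\in\mathcal P_N$, put
$$Z_\zeta=wx_\zeta^T-w_\zeta x^T,\qquad T_\zeta h=\frac{h(\zeta)}{w(\zeta)x'(\zeta)}Z_\zeta.\tag{3.2}$$
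For $\zeta\in\mathcal R_2$, use the same formulas with $(x^\#,w^\#,h^\#)$ and apply $\#$ to the resulting matrices. All later quantities attached to a root in $\mathcal R_2$ are likewise formed from the reversed polynomials.

Finally, let $T_0h=ux^T$, where $u$ is the orthogonal projection of $h/x\in L^2(\mathbb T)$ onto $\mathcal P_m$. The norms of these operators are taken from $\|\cdot\|_d$ to $\|\cdot\|_F$.

**Theorem 3.4 (Inversion formula).** *Under (3.1),*
$$\Gamma(x,w)=\Big\|T_0+\sum_{\zeta\in\mathcal R}T_\zeta\Big\|.$$

*Proof.* Put $e_\zeta=h(\zeta)/x'(\zeta)$. For $\zeta\in\mathcal R_1$ we have $wx_\zeta-w_\zeta x=w(\zeta)x/(z-\zeta)$. So the polynomial of diagonal sums of $T_\zeta h$ is $e_\zeta x/(z-\zeta)$. By reversal, it is $e_\zeta xz^m/(1-\zeta z)$ for $\zeta\in\mathcal R_2$.

The rational function
$$\frac hx-\sum_{\zeta\in\mathcal R_1}\frac{e_\zeta}{z-\zeta}-\sum_{\zeta\in\mathcal R_2}\frac{e_\zeta z^m}{1-\zeta z}$$
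has no finite poles and is $O(|z|^{m-1})$ at infinity. It therefore belongs to $\mathcal P_m$. On $\mathbb T$, the first sum has only negative Fourier modes, and the second has only modes of index at least $m$. So this function is $u$.

It follows that $T_0h+\sum T_\zeta h$ belongs to the complexification of $\mathcal Z$ and has diagonal sums $h$. By Theorem 3.1 it is the only such matrix, and (2.3) gives the result. $\square$

## 4 A smoothed bound for the ratio

Infinite or exponentially large ratios do not survive a polynomially small random change of the solution and the residual.

**Theorem 4.1.** *Let $\|x_*\|,\|w_*\|\le1$ and $0<\sigma\le m^{-1/2}$. Let $x$ and $w$ be obtained by adding independent $N(0,\sigma^2)$ variables to the entries of $x_*$ and $w_*$. There is an absolute constant $C$ such that, for $0<\varepsilon<1$,*
$$\mathbb P\big(\Gamma(x,w)>Cm^4\sigma^{-2}\varepsilon^{-3}\big)\le\varepsilon.$$

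*Proof.* Since $\sum d_j=mn$, we have $|h(z)|\le m\|h\|_d$ for $|z|\le1$. Also $\|f_\zeta\|\le m\|f\|$ for $f\in\mathcal P_m$ and $\zeta\in\mathbb D$, and $\|u\|\le\sqrt m\int_{\mathbb T}|h/x|\,d\omega$. Theorem 3.4 gives
$$\Gamma\le2m^2\|x\|\|w\|\sum_{\zeta\in\mathcal R}\frac1{|w(\zeta)x'(\zeta)|}+m^{3/2}\|x\|\int_{\mathbb T}\frac{d\omega}{|x|}.\tag{4.1}$$
Here $\mathbb E(\|x\|^2+\|w\|^2)\le4$. Conditioning on $x$ and using the constant coefficients of $w$ and $w^\#$, we get
$$\mathbb P\Big(\min_{\zeta\in\mathcal R}|w(\zeta)|\le t\Big)\le nt/\sigma.$$

Next write $x(z)=a+f(z)$ with $f(0)=0$, and fix $f$. As $a$ ranges over $\mathbb R$, the roots move along the curve $\mathrm{Im}\,f=0$ with speed $1/|x'|$. Thus $\int\sum_{\mathcal R_1}|x'(\zeta)|^{-1}da$ is the length of this curve inside $\mathbb D$. The curve is algebraic of degree less than $n$, so this length is at most $Cn$ by Crofton's formula. The same applies to $x^\#$, and hence
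$$\mathbb E\sum_{\zeta\in\mathcal R}|x'(\zeta)|^{-1}\le Cn/\sigma.$$

Finally, $|x|^{-1}\le|\mathrm{Re}\,x|^{-1/2}|\mathrm{Im}\,x|^{-1/2}$. Integrating over the constant coefficient and then over the linear one gives $\mathbb E|x(e^{i\theta})|^{-1}\le C\sigma^{-1}|\sin\theta|^{-1/2}$. So the integral in (4.1) has mean at most $C/\sigma$.

Apply Markov's inequality to the three expectations, and allow probability $\varepsilon/4$ for each of the four exceptional events. Substitution in (4.1) proves the bound. $\square$

## 5 The limit law for the largest ratio

**Theorem 5.1 (Limit law).** *Fix $K>1$ and let $n\to\infty$ with $n<m\le Kn$. Let $x\in\mathbb R^n$ and $w\in\mathbb R^m$ be independent standard Gaussian vectors. Almost surely, $\Gamma(x,w)$ is the supremum of $\kappa/\kappa^S$ over all Toeplitz ILS problems with solution $x$ and signed residual $w$, where $J$, $L$, $\Psi$ and $\beta$ are allowed to vary. For every $t>0$,*
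$$\lim_{n\to\infty}\mathbb P\big(\Gamma(x,w)\le t\sqrt{2mn\log n}\big)=e^{-1/t^2}.$$

The first assertion follows from Theorem 3.1. For the second, we assign a strength to each root and show that the weak roots are jointly negligible. The strong roots obey a Poisson law and contribute asymptotically orthogonal terms.

In this section $\Lambda=\log n$. The constants $C,c>0$ depend only on $K$ and on the order of any moment involved. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on other fixed parameters. Put
$$\ell(z)=\max\{1-|z|^2,1/n\},\qquad d\mu=\frac{d^2z}{\pi\ell(z)},$$
so that $\mu(\mathbb D)=1+\Lambda$. The *strength* of $\zeta\in\mathcal R$ is
$$s_\zeta=\frac1{\ell(\zeta)^{3/2}|w(\zeta)x'(\zeta)|}.$$

### 5.1 A deterministic bound for a set of roots

Divide each nonempty ring $\{z\in\mathbb D:2^{-j-1}<\ell(z)\le2^{-j}\}$, $j\ge0$, into $2^j$ equal angular sectors, called boxes. Let $I_Q\subset\mathbb T$ be the arc with the same angles as the box $Q$. Let $\nu(z)$ be the number of roots of $x$ in the box containing $z$. Define
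$$\tau(\omega,z)=|\omega-z|+\ell(z),\qquad U_z(f)=\ell(z)^{1/2}\int_{\mathbb T}|f_z(\omega)|^4\tau(\omega,z)^{5/2}d\omega,$$
$$W_z=\nu(z)^3\big(1+n^{-2}U_z(x)+n^{-2}U_z(w)\big).$$
At every root, $W_\zeta\ge1$.

The next lemma rests on a weighted variant of Carleman's embedding $H^2\subset L^4(\mathbb D)$ [5]. Its proof uses Hedberg's splitting argument [8].

**Lemma 5.2.** *Under (3.1), every subset $\mathcal S\subset\mathcal R$ satisfies*
$$\Big\|\sum_{\zeta\in\mathcal S}T_\zeta\Big\|\le C\sqrt n\,(\|x\|+\|w\|)\Big(\sum_{\zeta\in\mathcal S}W_\zeta s_\zeta^4\Big)^{1/4}.$$

*Proof.* By reversal and the triangle inequality, we may assume $\mathcal S\subset\mathcal R_1$. Let $g\in L^2(\mathbb T)$ have norm one, and put
$$G=|g|^{4/3},\qquad V(z)=\ell(z)^{1/2}\int_{\mathbb T}G(\omega)\tau(\omega,z)^{-5/6}d\omega.$$
We claim that, for any choice of one point $z_Q$ in each box,
$$\sum_Q\ell(z_Q)^2|h(z_Q)|^2\le C\|h\|_d^2,\qquad\sum_QV(z_Q)^3\le C.\tag{5.1}$$

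On the disc $B(z_Q,\ell(z_Q)/4)$, the function $\ell$ is comparable to $\ell(z_Q)$. These discs therefore have bounded overlap, and they lie in $|z|\le1+1/n$. The submean value inequality bounds the first sum by
$$C\int_{|z|\le1+1/n}|h|^2d^2z\le C\sum_j\frac{|h_j|^2}{j+1}\le C\|h\|_d^2.$$

For the second sum, Hölder's inequality and $\|G\|_{3/2}=1$ give $V\le C$. Let $G^*$ be the Hardy–Littlewood maximal function of $G$. If $z\in Q$ and $\omega_0\in I_Q$, then $\tau(\omega,z)\ge c|\omega-\omega_0|$. Splitting the integral at $|\omega-\omega_0|=R$ gives
$$V(z)\le C\ell(z)^{1/2}\big(R^{1/6}G^*(\omega_0)+R^{-1/2}\big).$$
Choose $R=G^*(\omega_0)^{-3/2}$. Then $V(z)^3\le C\min\{1,\ell(z)G^*(\omega_0)^{3/2}\}^{3/2}$. Averaging over $I_Q$ and summing over the boxes, we obtain
$$\sum_QV(z_Q)^3\le C\int_{\mathbb T}\sum_j2^j\min\{1,2^{-j}(G^*)^{3/2}\}^{3/2}d\omega\le C\int_{\mathbb T}(G^*)^{3/2}d\omega\le C.$$
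The last step is the maximal theorem in $L^{3/2}$. This proves (5.1).

Now let $c_\zeta=h(\zeta)/(w(\zeta)x'(\zeta))$ and $f\in\{x,w\}$. Hölder's inequality gives $\ell(\zeta)^{1/2}|\langle f_\zeta,g\rangle|\le U_\zeta(f)^{1/4}V(\zeta)^{3/4}$. A second application gives
$$\Big|\sum_{\mathcal S}c_\zeta\langle f_\zeta,g\rangle\Big|\le\Big(\sum_{\mathcal S}\frac{\ell(\zeta)^2|h(\zeta)|^2}{\nu(\zeta)}\Big)^{1/2}\Big(\sum_{\mathcal S}\frac{V(\zeta)^3}{\nu(\zeta)}\Big)^{1/4}\Big(\sum_{\mathcal S}\nu(\zeta)^3U_\zeta(f)s_\zeta^4\Big)^{1/4}.$$
An average over the roots in a box is at most the maximum over them, so (5.1) bounds the first two factors. Taking the supremum over $g$ yields
$$\Big\|\sum_{\mathcal S}c_\zeta f_\zeta\Big\|\le C\sqrt n\,\|h\|_d\Big(\sum_{\mathcal S}W_\zeta s_\zeta^4\Big)^{1/4}.$$
The lemma follows from (3.2). $\square$

### 5.2 First moment estimates

From now on $x$ and $w$ are as in Theorem 5.1. Let $\eta(z)=\min\{1,|\mathrm{Im}\,z|/\ell(z)\}$. For $f\in\{x,w\}$, summing the variances of the coefficients gives
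$$\mathbb E|f(z)|^2\ge c/\ell(z),\qquad\mathbb E|f^{(j)}(z)|^2\le C\ell(z)^{-2j-1}\tag{5.2}$$
for $j=0,1,2$ and $|z|\le1+1/n$.

**Lemma 5.3.** *Let $f\in\{x,w\}$.*

1. *For $|z|\le1$, $\mathbb P(|f(z)|<\varepsilon)\le C\varepsilon\ell(z)^{1/2}$. If $z$ is not real, the density of $f(z)$ is at most $C\ell(z)/\eta(z)$.*
2. *For $z\in\mathbb D$, each moment of $n^{-2}U_z(f)$ and of $\nu(z)$ is bounded uniformly in $z$ and $n\ge3$. This remains true conditionally on $x(z)=0$.*

*Proof.* By (5.2), the real or the imaginary part of $f(z)$ has variance at least $c/\ell$. This gives the first probability bound.

For $z=|z|e^{i\theta}$, the Cauchy–Binet formula shows that the covariance determinant of the two parts is at least
$$\sum_{0\le j<k<n}|z|^{2j+2k}\sin^2((k-j)\theta).$$
If $\ell\ge1/2$, the term $(j,k)=(0,1)$ is at least $c\eta^2/\ell^2$. Otherwise keep the indices below $H=\lfloor1/\ell\rfloor$, for which $|z|^{2j+2k}\ge c$. The sum is then at least
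$$c\Big(H^2-\frac{\sin^2H\theta}{\sin^2\theta}\Big)\ge cH^2\min\{1,H^2\sin^2\theta\}\ge c\eta^2/\ell^2.$$
This proves the density bound.

For $\omega\in\mathbb T$ we have
$$\mathbb E|f_z(\omega)|^2\le\min\{4m|\omega-z|^{-2},m^3\}\le Cn\,\tau(\omega,z)^{-2}.$$
Also $\ell^{1/2}\int\tau^{-3/2}d\omega\le C$. Gaussian moment bounds and Minkowski's inequality now give the assertion about $U_z$, with or without conditioning.

It remains to treat $\nu$. Each box is covered by a bounded number of discs $B_0=B(z_0,\ell_0/64)$, where $z_0\in\mathbb D$ and $\ell_0=\ell(z_0)$. Such a disc contains three points at which the Hermitian covariance matrix of $x$ is at least $(c/\ell_0)I$.

To see this for small $\ell_0$, take $z_i=z_0(1-i\ell_0/200)$ for $i=1,2,3$. For $j<1/\ell_0$ we have $|z_0|^{2j}\ge c$, and
$$\ell_0\sum_{j<1/\ell_0}\Big|\sum_{i=1}^3a_i(1-i\ell_0/200)^j\Big|^2$$
converges, as $\ell_0\to0$, to the Gram form of three distinct real exponentials on $[0,1]$. That form is positive definite. For $\ell_0$ bounded below, use three separated points and the first three coefficients of $x$.

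Conditioning on $x(z)=0$ changes this covariance matrix by rank at most two. Hence one of the three points, say $z_1$, still has variance at least $c/\ell_0$. By Jensen's formula, the number of roots in $B_0$ is at most
$$\log_2\Big(\max_{B(z_1,\ell_0/16)}|x|\big/|x(z_1)|\Big).$$
The numerator has second moment at most $C/\ell_0$, by (5.2) and the submean value inequality. The denominator is less than $\varepsilon\ell_0^{-1/2}$ with probability at most $C\varepsilon$. So the number of roots has a uniform exponential tail. $\square$

Let $\Sigma=\{z\in\mathbb D:|\mathrm{Im}\,z|<\ell(z)\}$.

**Lemma 5.4.** *For $t>0$ and every Borel set $E\subset\mathbb D\setminus\Sigma$,*
$$\mathbb E\sum_{\zeta\in\mathcal R\cap E,\ s_\zeta>t}W_\zeta\le\frac{C\mu(E)}{t^2},\qquad\mathbb E\sum_{\zeta\in\mathcal R\cap\Sigma,\ s_\zeta>t}W_\zeta\le\frac Ct.\tag{5.3}$$
*Consequently,*
$$\mathbb E\sum_{\zeta\in\mathcal R,\ s_\zeta\le t}W_\zeta s_\zeta^4\le C(t^2\Lambda+t^3).\tag{5.4}$$

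*Proof.* Reversal preserves the law of $(x,w)$, so it suffices to treat $\mathcal R_1$. For a root at $z$, the condition $s_z>t$ means
$$|w(z)|<\varepsilon_z:=\frac1{t\ell(z)^{3/2}|x'(z)|}.\tag{5.5}$$
Apply (2.5) to the real and imaginary parts of $w_z(\omega)$. This gives
$$\mathbb E_w\big[W_z\mathbf 1_{|w(z)|<\varepsilon_z}\big]\le C\widetilde W_z\,\mathbb P_w(|w(z)|<\varepsilon_z),$$
where $\widetilde W_z=\nu(z)^3(1+n^{-2}U_z(x))$. By Lemma 5.3, $\mathbb E[\widetilde W_z^2\mid x(z)=0]\le C$.

Outside $\Sigma$, the densities of $x(z)$ and $w(z)$ are at most $C\ell$. The integrand in (2.4) is therefore at most
$$C\ell^2\,\mathbb E\big[|x'(z)|^2\varepsilon_z^2\widetilde W_z\mid x(z)=0\big]\le\frac C{t^2\ell}.$$
This proves the first estimate.

For nonreal $z\in\Sigma$, the condition $x(z)=0$ implies $x(\bar z)=0$. By Taylor's formula and (5.2),
$$\mathbb E\big[|x'(z)|^2\mid x(z)=0\big]\le\mathbb E\Big|x'(z)-\frac{x(z)-x(\bar z)}{z-\bar z}\Big|^2\le C\eta^2\ell^{-3}.$$
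Use $\mathbb P_w(|w(z)|<\varepsilon_z)\le C\varepsilon_z\ell^{1/2}$ and the Cauchy–Schwarz inequality. The integrand in (2.4) is then at most
$$C\frac\ell\eta\cdot\frac1{t\ell}\cdot\eta\ell^{-3/2}=\frac C{t\ell^{3/2}}.$$
The set $\Sigma$ meets a bounded number of boxes in each ring, so $\int_\Sigma\ell^{-3/2}d^2z\le C$.

For real roots the corresponding integrand is at most $C/(t\ell^{1/2})$, whose integral over $(-1,1)$ is at most $C/t$. This proves (5.3). For (5.4), write $s^4=\int_0^s4a^3\,da$ and integrate (5.3). $\square$

**Lemma 5.5.** *The sequence $\|T_0\|/n$ is bounded in probability.*

*Proof.* Split $h/x$ according to whether $|x|\ge1$. Since $\max_{\mathbb T}|h|\le\sqrt N\|h\|$ and $\|h\|\le\sqrt n\|h\|_d$,
$$\|T_0\|\le\sqrt n\,\|x\|\Big(1+\sqrt{mN}\int_{\{\omega:|x(\omega)|<1\}}\frac{d\omega}{|x|}\Big).$$
On the two arcs $|\mathrm{Im}\,\omega|\le n^{-3/2}$, the total variation of $x$ has bounded mean by (5.2). Also $|x(\pm1)|\to\infty$ in probability. So these arcs contribute nothing, with probability tending to one.

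On the rest of $\mathbb T$, Lemma 5.3 bounds the mean of the integral by
$$\frac Cn\int_{|\mathrm{Im}\,\omega|>n^{-3/2}}\frac{d\omega}{\eta(\omega)}\le\frac Cn.$$
Markov's inequality completes the proof. $\square$

### 5.3 The strong roots

Fix $0<\delta<1/4$ and let
$$\Omega=\{z:n^{\delta-1}\le1-|z|^2\le n^{-\delta},\ \delta\pi\le\arg z\le(1-\delta)\pi\}.$$
Let $\widetilde\Omega$ consist of two copies of $\Omega$, one for $\mathcal R_1$ and one for $\mathcal R_2$. On the second copy, $x$ and $w$ stand for $x^\#$ and $w^\#$. Then $\mu(\widetilde\Omega)=(1-2\delta)^2\Lambda$. We call two points *close* if they lie in the same copy at distance at most $n^{-\delta/2}$.

**Lemma 5.6.** *For fixed $a>0$, the number $X$ of roots in $\widetilde\Omega$ with $s_\zeta>a\sqrt\Lambda$ converges in distribution to a Poisson variable of mean $(1-2\delta)^2/a^2$. With probability tending to one, no two of these roots are close.*

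*Proof.* Put $t=a\sqrt\Lambda$ and $\hat f(z)=\ell(z)^{1/2}f(z)$ for $f\in\{x,w\}$. On $\Omega$ we have $|z|^n\le e^{-n^\delta/2}$, and $|1-zz'|$ is bounded away from zero. For points in the same copy, it follows that
$$\mathbb E\hat f(z)\overline{\hat f(z')}=\frac{\sqrt{\ell(z)\ell(z')}}{1-z\bar z'}+O(n^{-\delta}),\qquad\mathbb E\hat f(z)\hat f(z')=O(n^{-\delta}).\tag{5.6}$$
For points in different copies, both expectations are $O(n^{-\delta})$.

Let $\rho(z,z')=|z-z'|/|1-z\bar z'|$. Call a root *isolated* if no other root of the same polynomial in $\mathbb D$ lies at $\rho$-distance at most $1/\Lambda$. Let $X'$ count the isolated roots among those counted by $X$.

Fix $k\ge1$. By (2.4), the $k$th factorial moment of $X'$ is the integral over $\widetilde\Omega^k$ of
$$F(\mathbf z)=\mathsf p_x(\mathbf z)\,\mathbb E\Big[\mathbf 1_{\{\text{all }z_i\text{ isolated}\}}\,\mathbb P_w\big(|w(z_i)|<\varepsilon_{z_i}\ \forall i\big)\prod_i|x'(z_i)|^2\,\Big|\,x(z_i)=0\ \forall i\Big],$$
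with $\varepsilon_z$ as in (5.5). Let $\hat{\mathsf p}_f$ be the density of $(\hat f(z_i))_i$ at zero. A centered Gaussian density is largest at zero, so
$$F(\mathbf z)\le\pi^{2k}\hat{\mathsf p}_x\hat{\mathsf p}_w\prod_{i=1}^k\frac1{\pi t^2\ell(z_i)}.\tag{5.7}$$

*Tuples with a close pair.* The function $F$ vanishes unless $\rho(z_i,z_j)>1/\Lambda$ for all pairs in the same copy. For points in one copy, Cauchy's determinant formula gives
$$\det\Big[\frac{\sqrt{\ell(z_i)\ell(z_j)}}{1-z_i\bar z_j}\Big]=\prod_{i<j}\rho(z_i,z_j)^2\ge\Lambda^{-k^2}.$$
This positive definite matrix has unit diagonal. Its smallest eigenvalue is therefore at least $k^{-k}\Lambda^{-k^2}$, which dominates the errors in (5.6). Hence $\hat{\mathsf p}_x\hat{\mathsf p}_w$ is bounded by a fixed power of $\Lambda$ wherever $F\ne0$.

The measure $t^{-2}\mu$ on $\widetilde\Omega$ has bounded mass and is uniform in the angle. So the tuples with a close pair have product measure $O(n^{-\delta/2})$. By (5.7), they contribute $o(1)$.

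*Tuples with no close pair.* All limits in this part are uniform over such tuples. By (5.6), the vectors $(\hat f(z_i))_i$ tend to standard complex Gaussian vectors, and $\hat{\mathsf p}_f\to\pi^{-k}$.

Differentiating the covariance kernel shows that $\ell(z_i)^{3/2}x'(z_i)$ has variance $1+|z_i|^2+o(1)$ and covariance $\bar z_i+o(1)$ with $\hat x(z_i)$. Its covariances with the other $\hat x(z_j)$, and all the pseudo-covariances, tend to zero. Its conditional law therefore tends to the standard complex Gaussian law.

By (5.2) and the submean value inequality,
$$\ell(z_i)^{5/2}\max_{B(z_i,\ell(z_i)/8)}|x''|$$
is bounded in conditional probability. Since $\rho(z_i,z)\le1/\Lambda$ implies $|z-z_i|\le C\ell(z_i)/\Lambda$, Taylor's formula shows that $z_i$ is isolated with conditional probability tending to one.

Also $\ell(z_i)^{1/2}\varepsilon_{z_i}\to0$ in conditional probability. Thus replacing the density of $(w(z_i))_i$ by its value at zero is asymptotically exact. By bounded convergence,
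$$F(\mathbf z)=(1+o(1))\prod_i\frac1{\pi t^2\ell(z_i)}.$$

The $k$th factorial moment of $X'$ therefore tends to $((1-2\delta)^2/a^2)^k$ for each $k$. This proves the Poisson limit for $X'$. For $k=1$, (5.7) also holds without the isolation requirement. Hence $\mathbb E(X-X')\to0$, and $X=X'$ with probability tending to one. The estimate for close pairs with $k=2$ gives the last assertion. $\square$

**Lemma 5.7.** *Let $\mathcal S$ consist of the roots counted by $X$ and their complex conjugates. Then, with $\max\emptyset=0$,*
$$\Big\|\sum_{\zeta\in\mathcal S}T_\zeta\Big\|=(1+o(1))\sqrt{2mn}\,\max_{\zeta\in\mathcal S}s_\zeta,$$
*where $o(1)$ tends to zero in probability.*

*Proof.* By Lemma 5.6, $|\mathcal S|$ is bounded in probability. We may also assume that distinct members of $\mathcal S$ from the same $\mathcal R_i$ are more than $n^{-\delta/2}$ apart. For such members,
$$\frac{\sqrt{\ell(\zeta)\ell(\zeta')}}{|1-\zeta\bar\zeta'|}\le n^{-\delta/2}.\tag{5.8}$$
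Up to a factor of modulus one,
$$T_\zeta h=\sqrt{2mn}\,s_\zeta\cdot\ell(\zeta)h(\zeta)\cdot\frac{\ell(\zeta)^{1/2}Z_\zeta}{\sqrt{2mn}}.\tag{5.9}$$
It suffices to show that the functionals $h\mapsto\ell(\zeta)h(\zeta)$ and the normalized matrices in (5.9) both have Gram matrix $I+o(1)$.

With respect to $\|\cdot\|_d$, the inner product of two evaluation functionals from the same $\mathcal R_i$ is
$$\sum_jd_j(\zeta\bar\zeta')^j=(1-\zeta\bar\zeta')^{-2}+o(1).$$
For functionals from different $\mathcal R_i$ it is $o(1)$. By (5.8), the normalized functionals are asymptotically orthonormal.

For the matrices, let $B$ be the backward shift $f\mapsto(f-f(0))/z$ on $\mathcal P_n$, and put
$$E_z=\ell(z)^{1/2}\sum_{j\ge1}z^{j-1}B^j.$$
Then $\ell(z)^{1/2}x_z=E_zx$, and the corresponding vector for $\mathcal R_2$ is $E_z^Tx$. For $z,z'$ in $\Omega$ or its conjugate, we have $\|E_z\|\le2n^{(1-\delta)/2}$ and $\|E_z\|_F\le\sqrt n$. Moreover,
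$$\mathrm{tr}(E_{z'}^*E_z)=n\frac{\sqrt{\ell(z)\ell(z')}}{1-z\bar z'}+O(n^{1-\delta}),\qquad\mathrm{tr}\,E_z=\mathrm{tr}(\overline{E_{z'}}E_z)=0.$$

Every inner product among the vectors $x$, $E_zx$ and $E_z^Tx$, for varying $z$, is thus a quadratic form whose matrix has Frobenius norm $O(n^{1-\delta/2})$. By (2.6), it differs from its trace by at most $n^{1-\delta/4}$, except with probability $Ce^{-cn^{\delta/4}}$. On the event $\|x\|^2\le2n$, these forms have Lipschitz constants polynomial in $n$. A net of polynomial size therefore makes the error $o(n)$ uniformly in $z$ and $z'$.

The same argument applies to $w$, with $m$ in place of $n$. Expanding (3.2) and using (5.8), we find that $\sqrt{\ell(\zeta)\ell(\zeta')}\langle Z_\zeta,Z_{\zeta'}\rangle_F$ is $2mn(1+o(1))$ for $\zeta=\zeta'$ and $o(mn)$ otherwise. $\square$

### 5.4 Proof of Theorem 5.1

Fix $\delta$ and put $a=\delta^{1/4}$. Call a root strong if $s_\zeta>a\sqrt\Lambda$, and weak otherwise.

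The part of $\mathbb D$ outside $\Omega$ and its conjugate has $\mu$-measure at most $1+4\delta\Lambda$. By (5.3), the probability that it contains a strong root is at most
$$C\delta/a^2+o(1)=Ca^2+o(1).$$
Outside this event, the strong roots form the set $\mathcal S$ of Lemma 5.7.

By (5.4) and Markov's inequality, with probability at least $1-Ca-o(1)$,
$$\sum_{\zeta\text{ weak}}W_\zeta s_\zeta^4\le a\Lambda^2.$$
Also $\|x\|+\|w\|\le C\sqrt n$ with probability tending to one. Lemmas 5.2 and 5.5 now show that, with probability at least $1-Ca-o(1)$,
$$\Big\|T_0+\sum_{\zeta\text{ weak}}T_\zeta\Big\|\le Ca^{1/4}n\sqrt\Lambda.$$
Here $C$ does not depend on $\delta$.

Let $Y_\delta=\Lambda^{-1/2}\max s_\zeta$, where the maximum is over the roots in $\widetilde\Omega$. If none of them is strong, then $Y_\delta\le a$. Theorem 3.4 and Lemma 5.7 therefore give
$$\limsup_{n\to\infty}\mathbb P\Big(\Big|\frac{\Gamma(x,w)}{\sqrt{2mn\Lambda}}-Y_\delta\Big|>Ca^{1/4}\Big)\le Ca.$$
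On the other hand, Lemma 5.6 with threshold $t\sqrt\Lambda$ gives
$$\mathbb P(Y_\delta\le t)\to\exp\big(-(1-2\delta)^2/t^2\big),\qquad t>0.$$
Letting $\delta\to0$ proves the theorem. $\square$

## 6 Conclusion

For Toeplitz ILS problems with a given generic solution and signed residual, the largest ratio of the unstructured to the structured partial condition number is the norm of an inverse weighted Sylvester map. In contrast with the case of zero residual, the ratio is unbounded even in fixed dimensions. It is polynomially bounded with high probability after a small Gaussian perturbation of the solution and the residual. For independent standard Gaussian vectors and bounded $m/n$, the largest ratio divided by $\sqrt{2mn\log n}$ has a Fréchet limit.

The upper bounds hold for all signatures, linear functions and weights, and for the total least squares problem. We have not determined the supremum when $L=I_n$, a signature with $q>0$, or the ratio $\beta/\Psi$ is prescribed. The limit law for non-Gaussian data also remains open.
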